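# Cores in Parallel: An Entropy Law for Interleaved Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-core of a Markov decision process (MDP) is a set of states that every strategy leaves with probability less than $\varepsilon$. We determine how the smallest core grows, for fixed $\varepsilon\in(0,1)$, when independent processes are interleaved. The answer is governed by the largest entropy $h$ of a distribution in which a single process can be stopped. For $n$ processes of bounded size, the logarithm of the smallest core size is the sum of their entropies up to $O(\sqrt n)$. For $n$ copies of one MDP, either every core contains a $(1-\varepsilon)$-fraction of the reachable states, or this logarithm is $nh+\sqrt{nV}\,Q^{-1}(\varepsilon)+\Theta(n^{1/3})$, where $V$ is an explicit variance and $Q$ is the Gaussian tail. We find the exact coefficient of the cube root for tree-shaped Markov chains. We also determine the growth rate of step-bounded cores of $n$ interleaved copies, for horizons linear in $n$.

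## 1 Introduction

Markov decision processes (MDP) that arise in verification are rarely given state by state. They are usually parallel compositions of small modules, and their size is exponential in the number of modules. Křetínský and Meggendorfer [KM20] proposed to analyse only a *core* of such a system, a set of states that is left with probability less than $\varepsilon$ under every strategy. One core suffices to answer all reachability queries up to an error of $\varepsilon$.

The benefit depends on how small a core can be. Deciding this for an explicit system is NP-complete [KM20, ACG+22]. Experimentally, [KM20] found small cores to be uncommon in the PRISM benchmark suite, and noted that much of the size of those models comes from interleaving. This suggests a question that appears not to have been studied: *given the components, how large is the smallest core of their interleaving?*

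The obvious construction multiplies $\varepsilon/n$-cores of the $n$ components. For fixed components and large $n$, it returns every reachable state. It overlooks that a rare event will occur in some components, but hardly in most of them. Against this stands the power of the scheduler, which sees all outcomes, advances the components at different speeds, and needs to leave the core only once.

We show that the balance is described by an entropy. Call a distribution a *snapshot* of a component if some strategy can stop the component in that distribution. Let $h$ be the largest entropy of a snapshot and $\nu^*$ the snapshot attaining it. The scheduler can force the product distribution $(\nu^*)^{n}$, so a core must contain about $e^{nh}$ states. We prove that no adaptive scheduler improves on this at order $n$, or even at order $\sqrt n$. Adaptivity first pays at order $n^{1/3}$, and it always does so unless $\nu^*$ is uniform.

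Our results are the following.

- For the interleaving of arbitrary components with at most $d$ states each, the logarithm of the smallest core size is $\sum_i h_i$ up to $O_\varepsilon(\sqrt n\log d)$, whatever the transition probabilities. The upper bound also holds when components synchronise (Theorem 3.6).
- For $n$ interleaved copies of a fixed MDP, one linear program decides whether cores save an exponential factor or at most a constant one (Corollary 3.7).
- In the first case we obtain the three-term expansion above, with explicit bounds on the third coefficient. The bounds coincide for tree-shaped Markov chains (Theorem 4.2).
- For such copies and horizons $cn$, we determine the growth rate of step-bounded cores. While this rate is below $h$, the smallest such cores are unstable in the sense of [KM20] (Theorem 5.1).

### 1.1 Related Work

Earlier work on the size of cores is algorithmic and treats the system as a whole. Besides the hardness results, [ACG+22] gives algorithms for restricted Markov chains, and [CMM22] approximates the closely related *safe zones* of a fixed policy. Certifying such sets by supermartingales, as we do in Theorem 3.6, is the idea behind stochastic invariants [CNZ17].

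The closest results belong to source coding. Let $\nu$ have entropy $h$, and let $V>0$ be the variance of $-\ln\nu$. By a theorem of Strassen [Str62], see also [KV14], the smallest set of probability above $1-\varepsilon$ under $\nu^n$ has logarithmic size $nh+\sqrt{nV}Q^{-1}(\varepsilon)-\frac12\ln n+O(1)$. Applied to $\nu^*$, this gives the first two terms of our lower bound. Rates given by a maximal entropy are also familiar from adversarially switched sources [Ber71, CK11]. There, one word is tested at the end. A core must contain every intermediate configuration, and this is what turns the logarithm into a cube root.

Cube-root corrections with the same Brownian constant occur for the maximum of a random walk whose mean has a peak [DS85, Gro89, JLM10]. We use that mechanism. Our task is to reduce an optimisation over all sets of states and all schedulers to it.

Stopping distributions were characterised by Rost [Ros71], and their description by flows is standard for MDP [EKVY08]. Entropy maximisation in MDP has been studied for paths [SOC+18] and for visitation frequencies [HKSS19].

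## 2 Preliminaries

Logarithms are natural. For a signed measure $\mu$ and a function $g$ on a finite set, we write $\mu(g)=\sum_s\mu(s)g(s)$. The unit mass at $s$ is $\mathbf 1_s$.

### 2.1 Processes and cores

An MDP $\mathcal M$ has a finite state set $S$, an initial state $\hat s$, and a finite non-empty set of actions in each state. A *move* is a pair $j=(s,a)$ of a state and one of its actions, and $\Delta(j)$ is its successor distribution. A Markov chain has one move per state. We put
$$\partial_j=\Delta(j)-\mathbf 1_s,$$
so that $\partial_j(g)$ is the expected change of $g$ under $j$.

Strategies may use the history and private randomness. They are mixtures of deterministic strategies, so the randomness does not affect maximal probabilities.

**Definition 2.1** ([KM20]). Let $\varepsilon\in(0,1)$. A set $C\subseteq S$ is an *$\varepsilon$-core* if the maximal probability of visiting a state outside $C$ is less than $\varepsilon$. It is an *$N$-step $\varepsilon$-core* if this holds for the first $N$ steps. The smallest sizes of such sets are denoted by $\kappa_\varepsilon(\mathcal M)$ and $\kappa^N_\varepsilon(\mathcal M)$.

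An *end component* is a non-empty set of moves whose graph is closed under successors and strongly connected. A move in no end component is *transient*. We use two standard facts.

- **(E1)** The expected number of transient moves in a run is bounded by a constant depending only on $\mathcal M$. This follows by collapsing the maximal end components [dA97].
- **(E2)** If $\partial_j(g)\le0$ for all moves of an end component, then $g$ is constant on its states. Indeed, the set of states where $g$ is minimal is closed under these moves.

### 2.2 Composition

Let $\mathcal M_1,\dots,\mathcal M_n$ be MDP. Throughout, we assume that every state of a component is reachable from its initial state.

A *composition* is an MDP on $S_1\times\dots\times S_n$, with initial state $\hat x=(\hat s_1,\dots,\hat s_n)$, whose actions have the following form. Some components each perform a move available to them, with independent outcomes, and the other components stay put. Which combinations are enabled may depend on the global state. This covers guards, synchronisation on shared actions, and lockstep execution.

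In the *interleaving*, exactly one component moves in each step, and every such move is enabled. We write $\mathcal M^n$ for the interleaving of $n$ copies of $\mathcal M$.

### 2.3 Entropy and types

We write $H$ for Shannon entropy and $D(\mu\|\nu)$ for relative entropy. For $\nu$ of full support, let $\|u\|_\nu^2=\sum_su(s)^2/\nu(s)$. For fixed $\nu$, Pinsker's inequality and Taylor's theorem give
$$D(\mu\|\nu)=\left(\tfrac12+o(1)\right)\|\mu-\nu\|_\nu^2 \tag{1}$$
as either side tends to $0$.

The *type* $\mu_x$ of $x\in S^n$ is its empirical distribution. If $|S|=d$, there are at most $(n+1)^d$ types. The number of words of type $\mu$ lies between $(n+1)^{-d}e^{nH(\mu)}$ and $e^{nH(\mu)}$ [CK11].

### 2.4 Brownian motion

Let $Q$ be the upper tail of the standard normal distribution. For a two-sided standard Brownian motion $W$, put
$$\xi=\mathbb E\max_{t\in\mathbb R}\left(W(t)-t^2/2\right)=0.99619\ldots$$
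This constant is evaluated in [DS85, JLM10].

We also use Skorokhod's embedding [HH80, Appendix I]. For a centred distribution with finite support and a Brownian motion $B$, there is a randomised stopping time $T$ such that $B(T)$ has this distribution. Moreover, $\mathbb ET$ is its variance, and $\mathbb ET^2$ is at most a universal constant times its fourth moment.

## 3 The Entropy of a Process

We begin with a running example. A *sender* starts in the state *ready* and transmits one message. It moves to *lost* with probability $p\in(0,1)$ and to *delivered* otherwise, and both of these states are absorbing. The interleaving of $n$ senders has $3^n$ states.

If $p$ is small, few messages are lost. Still, the scheduler can choose which senders transmit, and this alone forces $2^{n-o(n)}$ states into every core. The following notion accounts for both the choices and the randomness.

### 3.1 Snapshots

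**Definition 3.1** (Snapshot). A *flow* assigns a number $y_j\ge0$ to each move, and it *uses* $j$ if $y_j>0$. Put $\partial y=\sum_jy_j\partial_j$. A distribution $\nu$ is a *snapshot* if $\nu=\mathbf 1_{\hat s}+\partial y$ for some flow $y$, which we call a flow *for* $\nu$.

The snapshots form a polytope. It contains the distribution at any bounded stopping time under any strategy: take $y_j$ to be the expected number of uses of $j$. Conversely, every snapshot can be realised.

**Lemma 3.2.** *Let $y$ be a flow for $\nu$. Some strategy with randomised stopping ends in distribution $\nu$, after at most $\sum_jy_j$ moves in expectation.*

*Proof.* Let $z(s)=\nu(s)+\sum_ay_{(s,a)}$. In state $s$, play $a$ with probability $y_{(s,a)}/z(s)$ and stop otherwise. If $z(s)=0$, stop.

Let $P$ be the resulting substochastic matrix. The flow equation reads $z=\mathbf 1_{\hat s}+zP$, so the expected numbers of visits satisfy $\sum_t\mathbf 1_{\hat s}P^t\le z$. Hence move $j$ is used at most $y_j$ times in expectation, and the process stops almost surely. It stops in $s$ with probability at most $\nu(s)$. Both sides sum to one, so equality holds. ∎

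**Definition 3.3** (Core entropy). The *core entropy* $h(\mathcal M)$ is the largest entropy of a snapshot of $\mathcal M$.

This quantity is easy to approximate. The function $-x\ln x$ is within $\delta/d$ of a minimum of $O(d/\delta)$ affine functions on $[0,1]$. For $d$ states, a linear program therefore yields $h$ up to $\delta$, in time polynomial in $1/\delta$ and the size of $\mathcal M$.

The optimality conditions of this concave problem will bound what a scheduler can do.

**Lemma 3.4.** *Let $\psi(x)=-x\ln x$, or $\psi(x)=x^{1-\lambda}$ with $0<\lambda<1$. Then $\sum_s\psi(\nu(s))$ has a unique maximiser $\nu$ among the snapshots, and $\nu$ has full support. The function $g(s)=\psi'(\nu(s))$ satisfies $\partial_j(g)\le0$ for every move, with equality if some flow for $\nu$ uses $j$. Moreover, $g(\hat s)=\nu(g)$.*

*Proof.* Uniqueness follows from strict concavity. Every state is reachable, so each has positive mass in some snapshot. Since $\psi$ has infinite slope at $0$, the maximiser has full support.

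Consequently, $\nu+t\partial_j$ is a snapshot for small $t>0$. If a flow for $\nu$ uses $j$, it is also a snapshot for small $t<0$. The derivative of the objective at $t=0$ is $\partial_j(g)$, which gives the claims about moves. Finally, for a flow $y$ for $\nu$ we have $\nu(g)=g(\hat s)+\sum_jy_j\partial_j(g)=g(\hat s)$. ∎

Let $\nu^*$ be the snapshot of entropy $h=h(\mathcal M)$, and define
$$f(s)=-\ln\nu^*(s)-h,\qquad V=\nu^*(f^2).$$
By Lemma 3.4, we have $f(\hat s)=\nu^*(f)=0$ and $\partial_j(f)\le0$ for all $j$. We call $j$ *tight* if $\partial_j(f)=0$. Flows for $\nu^*$ use only tight moves. Note that $\nu^*(\hat s)=e^{-h}$, and that $V=0$ exactly when $\nu^*$ is uniform.

**Example 3.5.** The snapshots of the sender are $(1-q,\,qp,\,q(1-p))$ with $q\in[0,1]$. Their entropy is $H_2(q)+qH_2(p)$, where $H_2$ is the binary entropy. Maximising over $q$ gives
$$e^h=1+e^{H_2(p)},\qquad V=(1-e^{-h})\,p(1-p)\ln^2\frac{1-p}{p}.$$

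### 3.2 Entropies add up

**Theorem 3.6** (Additivity). *Let $\mathcal M_1,\dots,\mathcal M_n$ have at most $d$ states each. Put $\ell=2+\ln d$ and $h_\Sigma=\sum_ih(\mathcal M_i)$, and let $\varepsilon\in(0,1)$. Every composition $\mathcal N$ of these components satisfies*
$$\ln\kappa_\varepsilon(\mathcal N)\le h_\Sigma+3\ell\sqrt{n\ln(1/\varepsilon)}.$$
*If $\mathcal N$ is the interleaving, then also*
$$\ln\kappa_\varepsilon(\mathcal N)\ge h_\Sigma-\ell\sqrt{\frac{2n}{1-\varepsilon}}-\ln\frac2{1-\varepsilon}.$$

*Proof.* We first record two moment bounds. Let $s$ be drawn from a distribution $\nu$ on at most $d$ points, and let $I=-\ln\nu(s)$. Then $\Pr[I>t]\le de^{-t}$, so $I$ is stochastically dominated by $\ln d$ plus a standard exponential variable. For $0\le\lambda\le1/(2\ell)$, this gives
$$\mathbb E\big[I^2e^{\lambda I}\big]\le\frac{d^\lambda}{1-\lambda}\Big(\ln d+\frac{\sqrt2}{1-\lambda}\Big)^2\le4\ell^2 .$$
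For $\lambda=0$, the middle term shows $\mathbb EI^2\le\ell^2$. Using $e^x\le1+x+x^2e^x/2$ for $x\ge0$, we obtain
$$\ln\sum_s\nu(s)^{1-\lambda}=\ln\mathbb Ee^{\lambda I}\le\lambda H(\nu)+2\lambda^2\ell^2. \tag{2}$$

*Upper bound.* Let $L=\ln(1/\varepsilon)$. If $L>n/2$, the whole state space meets the bound. Otherwise put $\lambda=\sqrt{L/(2n)}/\ell\le1/(2\ell)$. Let $\nu_i$ maximise $\sum_s\nu(s)^{1-\lambda}$ over the snapshots of $\mathcal M_i$, and define
$$G(x)=\prod_i\nu_i(x_i)^{-\lambda},\qquad C=\{x: G(x)\le G(\hat x)/\varepsilon\}.$$

By Lemma 3.4, no move increases the corresponding factor of $G$ in expectation. Simultaneous moves have independent outcomes, so $G$ is a positive supermartingale under every strategy. The minimum of $G$ outside $C$ is strictly larger than $G(\hat x)/\varepsilon$. By the maximal inequality, $C$ is an $\varepsilon$-core.

Each $x\in C$ has probability at least $(\varepsilon/G(\hat x))^{1/\lambda}$ under $\prod_i\nu_i$. Lemma 3.4 also gives $G(\hat x)=\prod_i\sum_s\nu_i(s)^{1-\lambda}$. Hence, by (2),
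$$\ln|C|\le\frac{\ln G(\hat x)+L}{\lambda}\le h_\Sigma+2n\lambda\ell^2+\frac L\lambda=h_\Sigma+2\ell\sqrt{2nL}.$$

*Lower bound.* Use Lemma 3.2 to drive the components, one after another, to their snapshots of maximal entropy. The resulting state has the product distribution $\pi$ of these snapshots. Every $\varepsilon$-core $C$ therefore has $\pi(C)>1-\varepsilon$.

The variable $-\ln\pi(x)$ has mean $h_\Sigma$ and variance at most $n\ell^2$. Let $t=\ell\sqrt{2n/(1-\varepsilon)}$. By Chebyshev's inequality, the states with $\pi(x)>e^{t-h_\Sigma}$ have total mass at most $(1-\varepsilon)/2$. Thus $|C|\,e^{t-h_\Sigma}\ge(1-\varepsilon)/2$. ∎

The core in this proof is described by a single inequality in a sum of per-component terms, so it is obtained without exploring the composition. The lower bound does need interleaving. In lockstep, $n$ senders have cores of size $e^{nH_2(p)+o(n)}$.

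**Corollary 3.7** (Dichotomy). *Fix $\varepsilon\in(0,1)$ and an MDP $\mathcal M$ with $d$ states. If the uniform distribution is a snapshot, then $\kappa_\varepsilon(\mathcal M^n)>(1-\varepsilon)d^n$ for all $n$. Otherwise $h<\ln d$ and $\kappa_\varepsilon(\mathcal M^n)=e^{nh+O(\sqrt n)}$.*

*Proof.* In the first case, the scheduler can force the uniform distribution on $S^n$. In the second, apply Theorem 3.6. ∎

Which case applies is a linear feasibility problem. Strongly connected components fall into the first case, since $f$ is constant by (E2). So does the acyclic sender with $p=1/2$, while every other value of $p$ gives an exponential saving.

## 4 Beyond the Exponent

We now resolve the $O(\sqrt n)$ term. Throughout this section, $\mathcal M$ and $\varepsilon$ are fixed and $V>0$. Implicit constants may depend on both, but never on the strategy. We abbreviate $\|\cdot\|_{\nu^*}$ to $\|\cdot\|$.

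The starting point is the identity
$$nH(\mu_x)=nh+\sum_if(x_i)-nD(\mu_x\|\nu^*). \tag{3}$$
The sum is a supermartingale, and the last term is a penalty for straying from $\nu^*$. Intuitively, stopping $t$ moves early or late costs about $t^2/n$ and offers a fluctuation of about $\sqrt t$. The two balance at $t=n^{2/3}$, for a gain of order $n^{1/3}$.

### 4.1 The expansion

Two constants measure this trade-off. Let $\mathcal H$ be the space of functions $g$ with $\partial_j(g)=0$ for all tight moves, and put
$$U^+=\min_{g\in\mathcal H}\operatorname{Var}_{\nu^*}(f^2-g).$$
A *direction* is a flow $y$ with $u=\partial y\ne0$ such that every move it uses is also used by some flow for $\nu^*$. Put
$$U(y)=\frac{u(f^2)^2}{\|u\|^2},\qquad U^-=\sup_yU(y),$$
where the supremum ranges over directions. A Markov chain is *tree-shaped* if its graph is a tree directed away from $\hat s$, apart from self-loops on the leaves.

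**Lemma 4.1.** *We have $0<V^2/(e^h-1)\le U^-\le U^+$. If $\mathcal M$ is a tree-shaped Markov chain, then $U^-=U^+$.*

*Proof.* A flow for $\nu^*$ is a direction with $u=\nu^*-\mathbf 1_{\hat s}$. It has $u(f^2)=V$ and $\|u\|^2=1/\nu^*(\hat s)-1=e^h-1$, which gives the bound on $U^-$. For any direction, $u$ vanishes on $\mathcal H$, which includes the constants. The Cauchy–Schwarz inequality gives $u(f^2)^2\le\|u\|^2U^+$.

Now let $\mathcal M$ be a tree-shaped chain. Index the moves by their states, and set the flow at leaves to $0$. If $y^*$ is a flow for $\nu^*$ and $c$ is a child of $s$, then $y^*_s\Delta(s)(c)=\nu^*(c)+y^*_c>0$. So $y^*$ uses the move of every inner state, and all moves are tight.

In $L^2(\nu^*)$, the space $\mathcal H$ is the orthogonal complement of the functions $\partial_s/\nu^*$. Let $r$ be the projection of $f^2$ onto their span. Then $r=u/\nu^*$, where $u=\sum_sy_s\partial_s$ for some real $y_s$, and
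$$U^+=\|u\|^2=u(r)=u(f^2).$$
It remains to show that $y\ge0$, since then $y$ is a direction with $U(y)=U^+$. We have $\partial_s(r)=\partial_s(f^2)\ge0$ by Jensen's inequality. We also have
$$u(\hat s)+y_{\hat s}=0,\qquad u(c)+y_c=y_s\Delta(s)(c)\quad\text{for each child $c$ of $s$}.$$

First, $r(s)>0$ implies $y_s\ge0$, by induction from the leaves. Indeed, an inner state with $r(s)>0$ has a child with $r(c)>0$. Then $u(c)+y_c>0$, and so $y_s>0$.

Second, $y_s\ge0$ for all $s$, by induction from the root. The induction hypothesis gives $u(s)+y_s\ge0$. If $r(s)\le0$, then $u(s)\le0$ and hence $y_s\ge0$. The case $r(s)>0$ was just treated. ∎

**Theorem 4.2** (Cube-root law). *Let $\varepsilon\in(0,1)$, and let $\mathcal M$ be an MDP for which the uniform distribution is not a snapshot. Then*
$$\ln\kappa_\varepsilon(\mathcal M^n)=nh+\sqrt{nV}\,Q^{-1}(\varepsilon)+c_n\,n^{1/3},$$
*where*
$$0<\xi\,(U^-)^{1/3}\le\liminf_{n\to\infty}c_n\le\limsup_{n\to\infty}c_n\le\xi\,(U^+)^{1/3}.$$
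*In particular, $c_n\to\xi\,(U^+)^{1/3}$ if $\mathcal M$ is a tree-shaped Markov chain.*

**Example 4.3.** The sender is tree-shaped and has only one non-trivial move, so $U^\pm=V^2/(e^h-1)$. For $p=0.01$, with rounded coefficients,
$$\ln\kappa_\varepsilon\approx0.7215\,n+0.328\,Q^{-1}(\varepsilon)\sqrt n+0.221\,n^{1/3}.$$
The smallest core thus grows like $2.058^n$, inside a state space of size $3^n$.

The proof has three steps. We remove the optimisation over sets, analyse a Brownian model of (3), and compare schedulers with this model from both sides.

### 4.2 From sets to entropies

Let $p_n(\beta)$ be the maximal probability in $\mathcal M^n$ of reaching a state $x$ with $nH(\mu_x)>nh+\beta$. The next lemma shows that entropy thresholds give nearly optimal cores.

**Lemma 4.4.** *If $p_n(\beta)<\varepsilon$, then $\kappa_\varepsilon(\mathcal M^n)\le(n+1)^de^{nh+\beta}$. In any case,*
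$$\kappa_\varepsilon(\mathcal M^n)\ge(p_n(\beta)-\varepsilon)(n+1)^{-d}e^{nh+\beta}.$$

*Proof.* For the first claim, the states with $nH(\mu_x)\le nh+\beta$ form a core, and we count them by types.

For the second, let $C$ be a core and take a strategy attaining $p_n(\beta)$. Run this strategy after relabelling the components by a uniformly random permutation. Given that a state above the threshold is reached, and given the type of the first such state, that state is uniform among the words of its type. It therefore lies in $C$ with conditional probability at most $|C|(n+1)^de^{-nh-\beta}$. Hence $\varepsilon>p_n(\beta)-|C|(n+1)^de^{-nh-\beta}$. ∎

### 4.3 Brownian motion against a parabola

Put $z=Q^{-1}(\varepsilon)$ and $\beta_n(b)=z\sqrt{nV}+bn^{1/3}$. For a Brownian motion $B$ and $U>0$, let
$$F_U(t)=B(t)-\frac{(t-nV)^2}{2nU}.$$

**Lemma 4.5.**

1. *If $b>\xi U^{1/3}$, there is $\gamma>0$ such that $\Pr[\sup_{t\ge0}F_U(t)>\beta_n(b)]\le\varepsilon-\gamma n^{-1/6}$ for large $n$.*
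2. *If $b<\xi U^{1/3}$, there are $K,\gamma>0$ such that $\Pr[\sup_{|t-nV|\le Kn^{2/3}}F_U(t)>\beta_n(b)]\ge\varepsilon+\gamma n^{-1/6}$ for large $n$.*

*Proof.* Let $\tau=nV$. Take a standard normal variable $G$ and an independent two-sided Brownian motion $W$. By the Brownian bridge construction, we may set, for $v\ge-\tau$,
$$B(\tau+v)=\sqrt\tau\,G+W(v)-\frac{\max(-v,0)}{\tau}\big(\sqrt\tau\,G+W(-\tau)\big).$$
Outside an event of probability $O(1/n)$, the last bracket is at most $\sqrt n\ln n$ in absolute value. For any fixed $\eta\in(0,1)$, the last term is then at most $\eta v^2/(2nU)+O(\ln^2n)$ in absolute value.

It follows that the supremum in (1) is at most $\sqrt\tau G+n^{1/3}R_1+O(\ln^2n)$, and the one in (2) is at least $\sqrt\tau G+n^{1/3}R_2-O(\ln^2n)$. Here
$$R_1=n^{-1/3}\sup_{v\in\mathbb R}\Big(W(v)-\frac{(1-\eta)v^2}{2nU}\Big),\qquad R_2=n^{-1/3}\sup_{|v|\le Kn^{2/3}}\Big(W(v)-\frac{(1+\eta)v^2}{2nU}\Big).$$
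By Brownian scaling, the laws of $R_1$ and $R_2$ do not depend on $n$. Their means tend to $\xi U^{1/3}$ as $\eta\to0$ and $K\to\infty$.

Both variables are independent of $G$, and $Q$ is smooth and Lipschitz. For $R\in\{R_1,R_2\}$ and fixed $b'$, dominated convergence gives
$$\Pr\big[\sqrt\tau G+n^{1/3}R>\beta_n(b')\big]=\mathbb E\,Q\Big(z+\frac{b'-R}{\sqrt V\,n^{1/6}}\Big)=\varepsilon+\frac{|Q'(z)|\,(\mathbb ER-b')+o(1)}{\sqrt V\,n^{1/6}}.$$
Choose $\eta$ and $K$ so that $\mathbb ER$ is on the same side of $b$ as $\xi U^{1/3}$. Taking $b'$ strictly between $b$ and $\mathbb ER$ absorbs the $O(\ln^2n)$ term and proves both claims. ∎

In what follows, we may therefore ignore events of probability $O(n^{-0.2})$ and shifts of the threshold by $o(n^{1/3})$.

### 4.4 No scheduler gains more

A scheduler has considerable control over the variance that the sum in (3) accumulates. The key observation is that this variance is almost determined by the current type. Any departure from the value $nV$ is therefore charged by the penalty term.

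**Proposition 4.6.** *If $b>\xi(U^+)^{1/3}$, then $p_n(\beta_n(b))<\varepsilon$ for large $n$.*

*Proof.* Choose $\eta\in(0,1)$ and $b'<b$ such that $b'>\xi U^{1/3}$, where $U=U^+/(1-\eta)^2$.

*A function that tracks the variance.* Let $g\in\mathcal H$ attain $U^+$, shifted so that $g(\hat s)=0$, and put $w=f^2-g$. A flow for $\nu^*$ uses only tight moves, so $\nu^*(g)=0$. Thus
$$w(\hat s)=0,\qquad\nu^*(w)=V,\qquad\operatorname{Var}_{\nu^*}(w)=U^+.$$
Let $\sigma_j^2$ be the variance of $f$ under $\Delta(j)$. For tight moves, $\partial_j(w)=\sigma_j^2$. Since there are finitely many moves, some constant $C$ satisfies
$$|\partial_j(w)-\sigma_j^2|\le C\,|\partial_j(f)|\quad\text{for all }j. \tag{4}$$

*Two martingales.* Fix a deterministic strategy. Let $\mu_k$ be the type after $k$ steps and $j_k$ the move made in step $k$. Define
$$Y_k=n\mu_k(f),\qquad Z_k=n\mu_k(w),\qquad A_k=\sum_{l\le k}|\partial_{j_l}(f)|.$$
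Then $Y_k+A_k$ is a martingale starting at $0$. In each step, embed its increment into a Brownian motion $B$, and then draw the successor state conditionally on this increment. This yields stopping times $0=T_0\le T_1\le\cdots$ with
$$Y_k+A_k=B(T_k).$$
The increment $T_k-T_{k-1}$ has conditional mean $\sigma_{j_k}^2$ and bounded conditional second moment. Hence
$$R_k=Z_k-T_k-\sum_{l\le k}\big(\partial_{j_l}(w)-\sigma_{j_l}^2\big)$$
is a second martingale starting at $0$.

By (E2), $f$ is constant on every end component. The moves of an end component are thus tight, and (E2) shows that $g$ is constant there too. So both martingales change only on transient moves. By (E1), applied to each component, there are $O(n)$ such moves in expectation. Both martingales therefore have second moment $O(n)$, uniformly in $k$. By Doob's inequality, outside an event of probability $O(n^{-0.2})$,
$$|B(T_k)|\le n^{0.6}\quad\text{and}\quad|R_k|\le n^{0.6}\qquad\text{for all }k. \tag{5}$$

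*Comparison with the parabola.* Assume (5), and suppose that the entropy threshold is crossed in step $k$. By (3),
$$B(T_k)-A_k-nD(\mu_k\|\nu^*)>\beta_n(b). \tag{6}$$
Since $|\beta_n(b)|=O(\sqrt n)$, both $A_k$ and $nD(\mu_k\|\nu^*)$ are at most $2n^{0.6}$ for large $n$. The first bound, together with (4) and (5), gives $|Z_k-T_k|=O(n^{0.6})$. The second allows us to apply (1):
$$nD(\mu_k\|\nu^*)\ \ge\ \frac{(1-\eta)n}2\|\mu_k-\nu^*\|^2\ \ge\ \frac{(1-\eta)(Z_k-nV)^2}{2nU^+}\ \ge\ \frac{(T_k-nV)^2}{2nU}-O(n^{0.2}).$$
The middle step is Cauchy–Schwarz. The last step uses $(x+e)^2\ge(1-\eta)x^2-e^2/\eta$.

Substituting into (6) gives $F_U(T_k)>\beta_n(b')$ for large $n$. By Lemma 4.5(1), the threshold is crossed with probability at most $\varepsilon-\gamma n^{-1/6}+O(n^{-0.2})$. This bound does not depend on the strategy, and it is below $\varepsilon$ for large $n$. ∎

### 4.5 Some scheduler always gains

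For the converse, the scheduler stops just short of $\nu^*$ and then sweeps through it along a direction.

**Proposition 4.7.** *If $b<\xi(U^-)^{1/3}$, there is $\gamma>0$ with $p_n(\beta_n(b))\ge\varepsilon+\gamma n^{-1/6}$ for large $n$.*

*Proof.* Choose a direction $y$ with $U=U(y)>0$, and $b'$ with $b<b'<\xi U^{1/3}$. Let $K$ be given by Lemma 4.5(2) for $b'$. Scale $y$ so that $\sum_jy_j=1$, and put
$$u=\partial y,\qquad\sigma^2=u(f^2)=\sum_jy_j\sigma_j^2>0,\qquad m=\lceil Kn^{2/3}/\sigma^2\rceil.$$
By averaging, some flow $y^*$ for $\nu^*$ uses all moves that $y$ uses. For large $n$, the vector $y^*-(m/n)y$ is a flow and $\nu_n=\nu^*-(m/n)u$ is positive. So $\nu_n$ is a snapshot.

*The strategy.* First drive all components independently to $\nu_n$. Then repeat the following $2m$ times: draw a move $(s,a)$ from $y$, and apply it to some component that is in state $s$.

Let $N_k$ count the components in each state after $k$ repetitions. As long as no state runs empty, $N_k$ is a sum of $n+k$ independent bounded vectors. These are $n$ unit vectors drawn from $\nu_n$, and $k$ vectors $\mathbf 1_{s'}-\mathbf 1_s$ with mean $u$. We define $N_k$ as this sum in all cases, so that
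$$\mathbb EN_k=n\nu^*+(k-m)u.$$

*The penalty.* By Kolmogorov's inequality, outside an event of probability $O(n^{-0.2})$, we have $\|N_k-\mathbb EN_k\|\le n^{0.6}$ for all $k\le2m$. Then no state runs empty. Put $t_k=nV+(k-m)\sigma^2$. By (1), uniformly in $k$,
$$nD(N_k/n\,\|\,\nu^*)=\frac{(k-m)^2\|u\|^2}{2n}+o(n^{1/3})=\frac{(t_k-nV)^2}{2nU}+o(n^{1/3}). \tag{7}$$
Here we used that the main term is $O(n^{1/3})$ and the cross term is $O(n^{2/3+0.6-1})$.

*The fluctuation.* All moves used by $y$ are tight. Therefore $N_k(f)$ is a sum of independent, bounded, centred variables, with total variance $n\nu_n(f^2)+k\sigma^2=t_k$. Skorokhod's embedding gives $N_k(f)=B(T_k)$.

Outside events of probability $O(n^{-0.2})$, two further bounds hold. By Kolmogorov's inequality, $|T_k-t_k|\le n^{0.6}$ for all $k\le2m$. By the Gaussian tail bound, $B$ varies by at most $n^{0.31}$ on every subinterval of $[0,2nV]$ of length $2n^{0.6}$.

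Every $t$ with $|t-nV|\le Kn^{2/3}$ is within $\sigma^2$ of some $t_k$. Combining these bounds with (3) and (7), we get
$$\max_{k\le2m}\ nH(N_k/n)-nh\ \ge\ \sup_{|t-nV|\le Kn^{2/3}}F_U(t)-o(n^{1/3}).$$
Since $b<b'$, Lemma 4.5(2) yields the claim, after halving its constant $\gamma$. ∎

*Proof of Theorem 4.2.* For $b>\xi(U^+)^{1/3}$, Proposition 4.6 and Lemma 4.4 give $\ln\kappa_\varepsilon(\mathcal M^n)\le nh+\beta_n(b)+O(\ln n)$. For $b<\xi(U^-)^{1/3}$, Proposition 4.7 and Lemma 4.4 give $\ln\kappa_\varepsilon(\mathcal M^n)\ge nh+\beta_n(b)-O(\ln n)$. Lemma 4.1 supplies positivity and the tree-shaped case. ∎

## 5 Against the Clock

For strongly connected systems, [KM20] turns to step-bounded cores. It also proposes to use such a core beyond its horizon when it is *stable*, that is, when its exit probability grows slowly. Snapshots describe this setting too, once flows are given a budget.

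For $c\ge0$, let $h(c)$ be the largest entropy of a snapshot that has a flow with $\sum_jy_j\le c$. This function is concave and non-decreasing. It equals $h$ exactly for $c\ge c^*$, where $c^*$ is the least total of a flow for $\nu^*$. By concavity, it is continuous on $(0,\infty)$ and strictly increasing on $[0,c^*]$.

**Theorem 5.1.** *Fix an MDP $\mathcal M$, $\varepsilon\in(0,1)$ and $c>0$. Then*
$$\lim_{n\to\infty}\frac1n\ln\kappa^{\lfloor cn\rfloor}_\varepsilon(\mathcal M^n)=h(c).$$
*Moreover, let $c<c^*$ and $c'>c$. For any sets of size $e^{nh(c)+o(n)}$, the maximal probability of leaving them within $c'n$ steps tends to $1$.*

*Proof.* *Upper bound.* Fix a strategy, and let $ny_j$ count the uses of move $j$ in the first $k\le cn$ steps. Then $n\mu_k-n(\mathbf 1_{\hat s}+\partial y)$ is a vector martingale with bounded increments. With probability $1-O(n^{-0.2})$, its entries stay below $n^{0.6}$ in absolute value throughout.

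In that case, each $\mu_k$ is a distribution within $o(1)$ of the compact set $\{\mathbf 1_{\hat s}+\partial y: y\ge0,\ \sum_jy_j\le c\}$. By compactness, it is within $o(1)$ of a distribution in this set, and so $H(\mu_k)\le h(c)+o(1)$. Thus, for any $\eta>0$ and large $n$, the states with $H(\mu_x)\le h(c)+\eta$ form a $\lfloor cn\rfloor$-step core. It has at most $(n+1)^de^{n(h(c)+\eta)}$ states.

*Lower bound.* Let $0<c_1<c_2$, and let $\nu$ attain $h(c_1)$. Drive the components to $\nu$ one after another. By Lemma 3.2 and the law of large numbers, this takes at most $c_2n$ steps with probability tending to $1$.

The final state has law $\nu^n$. Under this law, sets of size at most $e^{n(h(c_1)-\eta)}$ have probability tending to $0$, for any fixed $\eta>0$. Such sets are therefore left within $c_2n$ steps with probability tending to $1$.

Taking $c_2=c$ and letting $c_1$ increase to $c$ proves the limit. Taking $c<c_1<c_2=c'$ proves the second claim, because $h(c_1)>h(c)$. ∎

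For a strongly connected $\mathcal M$ we have $h=\ln d$, and $c^*$ is the least expected number of moves needed to stop in the uniform distribution. For Markov chains, this is an access time in the sense of [LW95]. Step-bounded cores of $\mathcal M^n$ then save an exponential factor exactly when $c<c^*$. In that same range, the smallest ones fail once the horizon is extended by any fixed percentage.

## 6 Conclusion

The smallest core of an interleaved system is governed by the core entropies of its components, each of which is the value of a small concave program. For identical components with a non-uniform optimal snapshot, the core size agrees with optimal source coding up to order $\sqrt n$. The scheduler's choice of when to leave then adds a term of order $n^{1/3}$.

Two questions remain open. First, we have not shown that the third coefficient converges for every MDP. The gap between $U^-$ and $U^+$ arises because the best way through $\nu^*$ may require negative flow, and a scheduler cannot undo moves. Second, our lower bounds need free interleaving. It would be useful to know which patterns of synchronisation lower the exponent, and whether it can then still be computed from the components.
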